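# Volume Preservation Identifies the Latent Causal Model, Not the Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In causal representation learning with internal auxiliaries, a few sources are observed together with an unknown volume-preserving mixture of all sources. Existing theory takes the latent graph as known and recovers the hidden source values under an extra alignment assumption. We ask what volume preservation identifies without either assumption. It does not identify the source values, but it can identify the model. Suppose that the mechanisms are generic and that the members of each family (a node with its parents) can be joined to observed nodes by disjoint paths in the moral graph. We prove that the true factorization is then the unique sparsest one that explains the data. For analytic mechanisms and under a second graphical condition, the joint law of all sources is identified up to permuting, shifting and scaling the hidden ones. The number of hidden sources is unrestricted: two observed sources identify a chain of any length, or any 2-connected pairwise network. The proof uses a low-temperature expansion that the data determine, and the two graphical conditions are necessary and sufficient for identification from this expansion.

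## 1 INTRODUCTION

Causal representation learning (CRL) seeks the variables behind an observation and the causal model that relates them. Most guarantees compare several distributions that share one mixing map. Kim et al. [2026] point out that the side information in a physical system is often a source itself. In their setting one observes some sources $\mathbf o$ and a mixture $\mathbf x=g(\mathbf o,\mathbf z)$, so the hidden sources $\mathbf z$ are mixed differently for each value of $\mathbf o$.

Kim et al. assume that $g$ is volume-preserving (VP) and that the graph is known. They identify conditionally independent blocks of $\mathbf z$, provided the map between learned and true hidden coordinates does not depend on $\mathbf o$. This proviso constrains the solution in a way that a learner cannot check. We therefore ask: *with neither the proviso nor the graph, what does a VP mixture reveal about the hidden system?*

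Since the source values are then unrecoverable (Prop. 1), one might expect very little. However, a VP map preserves density values, so the data determine

$$\int p(\mathbf o,\mathbf z)^{\beta}\,d\mathbf z=p(\mathbf o)\,\mathbb E\big[p_{\mathbf x}(\mathbf x)^{\beta-1}\mid\mathbf o\big]\qquad\text{for every }\beta>0. \tag{1}$$

These are the unnormalized marginals of the observed sources at all temperatures $\tau=1/\beta$. We show that this one additional variable can determine an arbitrarily large hidden network.

Our contributions are: (i) generic identifiability of the latent factorization, and hence the moral graph, under a disjoint-paths condition; (ii) identifiability of the entire latent law for analytic mechanisms; and (iii) an exact graphical criterion for the low-temperature expansion of Eq. 1 to determine the Taylor series of the latent density.

## 2 RELATED WORK

**Volume-Preserving Mixing** Sorrenson et al. [2020] and Yang et al. [2022] use VP flows with external auxiliaries. Buchholz et al. [2022] show that VP mixing alone does not identify independent sources, and Prop. 1 adapts their construction. That VP maps preserve level-set volumes is classical [Colin de Verdière and Vey, 1979] and is known to limit the expressiveness of flows [Draxler et al., 2024]. We use this invariant as data.

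**Latent Graphs from Multiple Distributions** Zhang et al. [2024] recover the latent Markov network under a sparsity constraint. Ng et al. [2025] recover the DAG for restricted noise models. Both need a mixing map that is common to all distributions. Our surrounded nodes are analogous to the ambiguities in those works.

**Latent Graphs from Measured Variables** Nonlinear results in this line require two pure children per hidden node [Kong et al., 2023, Prashant et al., 2025], or use ranks of cross-Hessians of the observed log-density [Li et al., 2026]. They do not observe $\mathbf x$, so the settings are not nested. We need no pure children, and the number of observed nodes need not grow with the graph. We know of no earlier nonparametric guarantee of this kind.

**Techniques** Genericity by algebraic independence, and the idea that equivalent configurations share first-order deformations, come from rigidity theory [Connelly, 2005, Gortler et al., 2019]. Reading Taylor coefficients from stationary-phase expansions is familiar from inverse spectral theory [Zelditch, 2009]. Lemma 2 is a standard path-rank argument [cf. Sullivant et al., 2010], and Lemma 4 adapts the good-filtration argument for modules of differential operators [Coutinho, 1995].

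## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Data Generating Process** Split $[n]$ into nonempty sets $O$ of observed nodes and $H$ of hidden nodes. Write $\mathbf s=(\mathbf o,\mathbf z)$ and $q=|H|$.

**Definition 1** (Model). *A* structure *$\mathcal K$ is a collection of subsets of $[n]$, called* families, *that cover $[n]$ and none of which contains another. A* model *$(\mathcal K,p,g)$ is given by*

$$\mathbf s\sim p=e^{-E},\qquad E(\mathbf s)=\sum_{K\in\mathcal K}E_K(\mathbf s_K),\qquad \mathbf x=g(\mathbf s),$$

*where each $E_K$ is smooth and $g$ is a locally bi-Lipschitz homeomorphism of $\mathbb R^n$ that preserves Lebesgue measure. The model is* analytic *if the $E_K$ are real analytic. Two models are* equivalent *if they give the same law of $(\mathbf o,\mathbf x)$.*

For a Bayesian network, the families are the maximal sets of the form $\{i\}\cup\mathrm{Pa}(i)$. For a pairwise Markov network they are the edges. Two nodes are *adjacent* if they share a family, so for a DAG this is adjacency in the moral graph.

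### 3.1 GRAPHICAL CONDITIONS AND GENERICITY

**Definition 2.** *A set $K$ of nodes is* linked *if there are $|K|$ node-disjoint paths from $K$ to $O$, where a path may be a single node. Let $\mathrm{cl}(v)$ be the intersection of the families containing $v$. The node $v$ is* surrounded *if $\mathrm{cl}(v)\ne\{v\}$.*

Linkage can be checked by a maximum-flow computation.

**Definition 3.** *A* mode *is a point $\mathbf s^0$ where $\nabla_{\mathbf z}E=0$ and $\nabla^2_{\mathbf z}E\succ0$. The model is* generic *if, at some mode, the derivatives $\partial^\alpha E(\mathbf s^0)$ with $|\alpha|\ge2$ and $\alpha$ supported in a family are algebraically independent over $\mathbb Q$.*

### 3.2 PROBLEM FORMULATION

A single family $[n]$ fits any density, so some preference for sparsity is unavoidable. Let $n_k$ be the number of families of size $k$. We write $\hat{\mathcal K}\preceq\mathcal K$ if all these counts agree, or if $\hat n_k<n_k$ at the largest $k$ where they differ. For pairwise networks without isolated nodes, this compares the numbers of edges. A known graph is the special case $\hat{\mathcal K}=\mathcal K$.

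Our goal is to describe every equivalent model with $\hat{\mathcal K}\preceq\mathcal K$. The competing model need not be generic, linked, or aligned with the true one.

## 4 PROPOSED FRAMEWORK

All proofs are in App. B.

### 4.1 WHAT THE DATA DETERMINE

**Proposition 1** (Source values are not identifiable). *If $q\ge2$ and $E$ has a mode, there is an equivalent model with the same $\mathcal K$ and $p$ in which two recovered sources each depend on both $z_1$ and $z_2$.*

Restrict the integral in Eq. 1 to a small neighborhood of a mode, and write it as $(2\pi\tau)^{q/2}e^{-\mathcal F/\tau}$. Laplace's method expands $\mathcal F$ as a formal power series $\mathcal F_E$ in $\mathbf o-\mathbf o^0$ and $\tau$. We call this series the *free energy*.

**Proposition 2** (The free energy is identifiable). *For equivalent models, $\hat g^{-1}\circ g$ fixes $\mathbf o$ and maps each mode of $E$ to a mode of $\hat E$ with the same free energy.*

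### 4.2 IDENTIFIABILITY OF THE LATENT MODEL

**Theorem 1.** *Let $(\mathcal K,p,g)$ be a generic model in which every family is linked. Let $(\hat{\mathcal K},\hat p,\hat g)$ be an equivalent model with $\hat{\mathcal K}\preceq\mathcal K$. After relabeling its hidden nodes:*

*(a) $\hat{\mathcal K}=\mathcal K$.*

*(b) If both models are analytic, then $p=\hat p\circ\Phi$ near the mode. Here $\Phi$ is a VP analytic local diffeomorphism that fixes $\mathbf o$, and each $\Phi_v$ depends only on $\mathbf s_{\mathrm{cl}(v)}$.*

*(c) If in addition no hidden node is surrounded, there are constants $a_v,b_v$ with $\prod_v|a_v|=1$ such that, on all of $\mathbb R^n$,*

$$p(\mathbf o,z_1,\dots,z_q)=\hat p(\mathbf o,\,a_1z_1+b_1,\dots,a_qz_q+b_q).$$

The idea is as follows. Genericity forces the competing model to reproduce every first-order perturbation of the true one. The perturbations of $\mathcal F_E$ that come from one family satisfy, to leading order, a heat equation in $(\mathbf o,\tau)$. Different families give different equations, which lets us match the families of the two models one by one.

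Coordinatewise bijections preserve conditional independences and transport conditional densities, so part (c) has the following consequence.

**Corollary 1.** *In Theorem 1(c), let both models be Bayesian networks. If each is faithful to its DAG, the DAGs are Markov equivalent after relabeling. If both use the same known DAG, and no nontrivial permutation of $H$ preserves $\mathcal K$, then every interventional distribution of the sources is identified up to shifts and scalings of the hidden ones.*

### 4.3 SHARPNESS AND GENERICITY

Say that a formal power series *has structure $\mathcal K$* if each of its monomials involves the nodes of only one family.

**Theorem 2.** *Let $E$ be generic at the mode $0$. The following are equivalent.*

1. *Every family is linked and no hidden node is surrounded.*
2. *Every formal series with structure $\mathcal K$, mode $0$ and free energy $\mathcal F_E$ is obtained from the Taylor series of $E$ by permuting and scaling the hidden coordinates.*

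**Proposition 3.** *Every Bayesian network with smooth positive conditional densities and a mode has arbitrarily small random perturbations, on the same DAG, that are almost surely generic. The perturbations preserve analyticity.*

## 5 EXAMPLES

Assume throughout that the mechanisms are generic and analytic.

**Chains** In $o_1\to z_1\to\dots\to z_q\to o_2$, the two ends of each edge reach $o_1$ and $o_2$ disjointly, and no hidden node is surrounded. Thus two observed sources identify all $q+1$ transition densities. Volume preservation is essential. An unrestricted mixing could transport each $p(\mathbf z\mid\mathbf o)$ to a standard Gaussian and explain the data with the single edge $o_1\to o_2$.

**Networks** Observe any two nodes of a 2-connected pairwise Markov network, such as a large grid. Every edge is linked by Menger's theorem, and every node lies in at least two edges. The graph and the joint law are identified.

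**Hidden Confounding** Let $o_1\to o_2$ be confounded by $z_1$, and let $z_1\to z_2\to\dots\to z_q\to o_3$. The family $\{z_1,o_1,o_2\}$ is linked through $o_3$, and the remaining hypotheses of Corollary 1 hold as for chains. With the graph known, $p(o_2\mid do(o_1))$ is identified from the mixture and one remote proxy.

## 6 CONCLUSION

With internal auxiliaries, volume preservation leaves the hidden values undetermined but reveals the observed marginal at every temperature. For generic linked models this identifies the latent factorization. With analytic mechanisms and no surrounded hidden node, it identifies the whole latent law. The graph, previously an input to this setting, can thus be an output.

# Supplementary Material

## A DISCUSSION

**Scope** Linkage needs at least as many observed nodes as the largest family has members. It also needs every sink to be observed, because all neighbors of a sink lie in its own family. Our results therefore complement those of Kim et al. [2026], whose conditioning argument can handle hidden sinks.

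**Limitations** The results concern population distributions, and we prove no stability or sample bounds. Exactly linear Gaussian models are not generic. The necessity of linkage is proved only for the series $\mathcal F_E$. We do not show that an unlinked family always admits a different, exactly equivalent analytic model.

## B THEORETICAL ANALYSIS

### B.1 LAPLACE EXPANSIONS

Translate the mode to $0$. Let $\mathbf s^*(\mathbf o)=(\mathbf o,\mathbf z^*(\mathbf o))$ be the nearby minimizer of $E$ in $\mathbf z$, and write $f^*=f(\mathbf s^*)$. Put $L=(\nabla^2E)^*$ and $\Sigma=L_{HH}^{-1}$, padded with zeros on $O$ when convenient. Let $E_{\ge3}$ be the remainder of $E$ after its second-order Taylor polynomial in $\mathbf z$ at $\mathbf z^*$.

For a small neighborhood $U$ of the minimizer, Laplace's method [Hörmander, 1983, Thm. 7.7.5] gives

$$\int_U fe^{-E/\tau}d\mathbf z\sim(2\pi\tau)^{q/2}e^{-E^*/\tau}I[f],\qquad I[f]=\sqrt{\det\Sigma}\;\,\mathbb E\big[(fe^{-E_{\ge3}/\tau})(\mathbf o,\mathbf z^*+\sqrt\tau\zeta)\big]. \tag{2}$$

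Here $\zeta\sim N(0,\Sigma)$, and the expectation is taken termwise in $\sqrt\tau$. The expansion may be differentiated in smooth parameters. Define

$$\mathcal F_E=E^*-\tau\log I[1]=E^*+\tfrac\tau2\log\det L_{HH}+O(\tau^2),\qquad\langle f\rangle=I[f]/I[1].$$

We regard these as elements of $R[[\tau]]$, where $R=\mathbb R[[\mathbf o]]$.

Apart from $\frac12\log\det L_{HH}(0)$, each of their coefficients is a universal rational function over $\mathbb Q$ of finitely many Taylor coefficients of $E$ and $f$. Hence both are defined for formal $E$ and $f$. Differentiation in parameters, change of variables and Fubini's theorem remain valid for formal series, by truncation. In particular, for any tuple $u$ of series,

$$\frac{d}{dt}\mathcal F_{E+tf}\Big|_{t=0}=\langle f\rangle,\qquad\log\langle e^{\lambda\cdot u}\rangle=\frac{\mathcal F_E-\mathcal F_{E-\eta\cdot u}}{\tau}\Big|_{\eta=\tau\lambda}. \tag{3}$$

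We also use the following fact, which is seen by taking lowest-order terms.

**(P)** A quadratic form over $R$ that is positive definite at $\mathbf o=0$ vanishes only on the zero vector.

### B.2 PROOFS OF THE PROPOSITIONS

*Proof of Prop. 1.* On a small ball around the mode, let

$$X=\chi\cdot(\partial_{z_2}E\,\partial_{z_1}-\partial_{z_1}E\,\partial_{z_2}),$$

where $\chi$ is a bump function of $(E-E(0),\mathbf o,z_3,\dots,z_q)$ equal to $1$ near $0$. These arguments have no common zero on the boundary sphere. So if $\chi$ has small support, $X$ extends smoothly by zero.

The field $X$ is divergence-free and annihilates $E$ and $\mathbf o$. Its flow $h_t$ therefore gives equivalent models $(\mathcal K,p,g\circ h_t^{-1})$, whose recovered sources are $h_t(\mathbf s)$. At $0$, the off-diagonal entries of the $(z_1,z_2)$ block of the Jacobian of $h_t$ are $t\,\partial_{z_2}^2E+O(t^2)$ and $-t\,\partial_{z_1}^2E+O(t^2)$. Both are nonzero for small $t\neq0$. □

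*Proof of Prop. 2.* Let $h=\hat g^{-1}\circ g$. In both models $\mathbf o$ is a continuous function of $\mathbf x$, and $\mathbf x$ has the continuous positive density $p\circ g^{-1}=\hat p\circ\hat g^{-1}$. Hence $h(\mathbf o,\mathbf z)=(\mathbf o,h_{\mathbf o}(\mathbf z))$ and $\hat E\circ h=E$.

By Fubini's theorem, $h_{\mathbf o}$ preserves volume for almost every $\mathbf o$, and by continuity for every $\mathbf o$. Bi-Lipschitz maps preserve local minima with quadratic growth, so modes map to modes. Finally $\int_Ue^{-E/\tau}d\mathbf z=\int_{h_{\mathbf o}(U)}e^{-\hat E/\tau}d\mathbf z$, so the expansions agree. □

*Proof of Prop. 3.* Put $K_i=\{i\}\cup\mathrm{Pa}(i)$ and

$$\psi_i=s_i\,e^{-|\mathbf s_{K_i}|^2}\sum_\alpha\theta_{i,\alpha}\,\mathbf s^\alpha/\alpha!,$$

where the sum is over $|\alpha|\ge2$ supported in $K_i$, and the $\theta_{i,\alpha}$ are independent and uniform on $[-\epsilon,\epsilon]$. Then $\psi_i$ is entire, and $\psi_i$ and $\partial_i\psi_i$ are uniformly $O(\epsilon)$. For small $\epsilon$, the functions

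$$p_i(s_i+\psi_i\mid\mathbf s_{\mathrm{Pa}(i)})\,(1+\partial_i\psi_i)$$

are positive conditional densities, and $0$ remains a mode.

The new derivative $\partial^\alpha E(0)$ equals $-\sum_i(\alpha_i+1)\theta_{i,\alpha}$, summed over $i$ with $\alpha$ supported in $K_i$, plus a polynomial in the $\theta_{j,\gamma}$ with $|\gamma|<|\alpha|$. Thus any finitely many of the derivatives in Definition 3 have a joint density. Each of the countably many nonzero rational polynomials in them is almost surely nonzero. □

### B.3 CONSEQUENCES OF GENERICITY

From now on all functions are formal series, and $E$ is generic at $0$. The series $\hat E$ has structure $\hat{\mathcal K}$, mode $0$, and $\mathcal F_{\hat E}=\mathcal F_E$. Hats mark the objects built from $\hat E$.

Any real values prescribed on an algebraically independent set extend to a derivation of the field $\mathbb R$ [Lang, 2002, Ch. VIII, §5]. Let $\psi$ have structure $\mathcal K$ and no terms of degree below two. Then some derivation $\delta$, applied to coefficients, satisfies

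$$\delta E=\psi+(\text{an affine function of }\mathbf o). \tag{4}$$

For tuples $\sigma$ without constant term, it obeys the chain rule $\delta(f(\sigma))=(\delta f)(\sigma)+\nabla f(\sigma)\cdot\delta\sigma$.

**Lemma 1.** *For each such $\psi$ there is a series $\hat\psi$ with structure $\hat{\mathcal K}$ such that $\langle\psi\rangle=\langle\hat\psi\rangle_{\hat E}$.*

*Proof.* Apply $\delta$ to each rational coefficient of $\mathcal F_E$. By the chain rule and Eq. 3, the result is the corresponding coefficient of $\langle\delta E\rangle$. For the logarithmic coefficient, use $\delta(\det L_{HH}(0))/(2\det L_{HH}(0))$ instead. The same holds for $\hat E$, and the two free energies have equal coefficients. So $\langle\delta E\rangle=\langle\delta\hat E\rangle_{\hat E}$.

Since $\delta0=0$, the series $\delta\hat E$ has structure $\hat{\mathcal K}$. Subtract from it the affine function in Eq. 4. □

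**Lemma 2.** *If $K$ is linked, the differentials $ds_v^*(0)$, $v\in K$, are linearly independent.*

*Proof.* We have $d\mathbf z^*=-L_{HH}^{-1}L_{HO}\,d\mathbf o$. Stop each of the disjoint paths at its first observed node. The minor of $d\mathbf s_K^*(0)$ on these endpoints is a rational function of algebraically independent entries of $L(0)$. It suffices to show that this function is not identically zero.

Evaluate it at the identity plus $\epsilon$ times the adjacency matrix of the paths. The submatrix becomes diagonal, with entry $\pm\epsilon^l(1+O(\epsilon))$ for a path of length $l$. □

### B.4 CHANNELS

Let $\mathbb F$ be the fraction field of $R$. Let $\mathcal D$ be the ring of differential operators in $\mathbf o$ with coefficients in $\mathbb F$.

For $w\in R^k$ with $w(0)=0$, let $W(w)$ be the $\mathbb F$-span of $dw_1,\dots,dw_k$. Call $w$ *free* if these differentials are independent. For $P=\sum P_\alpha\lambda^\alpha\in\mathbb F[\lambda_1,\dots,\lambda_k]$ and a real series $f$ in $k$ variables, set

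$$[P,f]_w=\sum_\alpha P_\alpha\,(\partial^\alpha f)(w).$$

For $X\in\mathcal D$ we have $X[P,f]_w=[X\star P,f]_w$, where $X\star P=e^{-\lambda\cdot w}X(e^{\lambda\cdot w}P)$.

An operator of order $r$ raises degrees by at most $r$. On top-degree forms it acts as multiplication by its principal symbol evaluated at $\lambda\cdot dw$. If $w$ is free, every form in $\lambda$ arises from a symbol in this way. Write $\mathfrak m^2$ for the series with no terms of degree below two.

**Lemma 3.** *Let $w^0$ be free, with $W(w^0)\not\subseteq W(w^j)$ for $1\le j\le r$. Suppose that for every $f\in\mathfrak m^2$ there are $f_j$ with $[P_0,f]_{w^0}=\sum_{j=1}^r[P_j,f_j]_{w^j}$. Then $P_0=0$.*

*Proof.* We use induction on $r$. For $r=0$, take $f=y_1^2e^{\lambda\cdot y}$ with $\lambda$ real. This gives $(\partial_{\lambda_1}+w^0_1)^2P_0=0$. Comparing top-degree forms gives $P_0=0$.

For $r\ge1$, choose a vector field $X$ over $\mathbb F$ with $Xw^r=0$ and $Xw^0\ne0$. The polynomials $X^i\star P_r$ have bounded degree, so they are dependent over $\mathbb F$. Hence some $Y=X^l+\sum_{i<l}c_iX^i$ satisfies $Y\star P_r=0$.

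Applying $Y$ to the identity removes its last term, so $Y\star P_0=0$ by induction. But $Y$ multiplies the top form of $P_0$ by $(\lambda\cdot Xw^0)^l\ne0$. □

For $b=\sum_a\tau^ab^{[a]}\in\mathbb F[\lambda][[\tau]]$, define the *weight*

$$\operatorname{wt}b=\sup_a\big(\deg b^{[a]}-\tfrac32a\big).$$

A *channel* $T$ consists of a tuple $w$ as above, a quadratic form $Q(\lambda)$ over $\mathbb F$, and an *amplitude* $b$ with $\operatorname{wt}b<\infty$. It acts by $Tf=[e^{\tau Q}b,f]_w\in\mathbb F[[\tau]]$.

For a set $K$ of nodes, $T_Kf=\langle f(\mathbf s_K)\rangle$ is a channel with $w=\mathbf s_K^*$ and $Q(\lambda)=\frac12\lambda^\top\Sigma_{KK}\lambda$. To see this, expand $f$ around $w$, which gives $e^{\tau Q}b=\langle e^{\lambda\cdot(\mathbf s_K-w)}\rangle$. By Eq. 3, the coefficient of $\tau^a$ in $\log b$ has degree at most $a+1$. It vanishes for $a=0$, and it has degree at most $1$ for $a=1$ because $Q$ has been removed. Thus $b=1+O(\tau)$ and $\operatorname{wt}b=0$.

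Composing a channel with $\partial_{o_i}$ or $\partial_\tau$ keeps $w$ and $Q$ and changes the amplitude by

$$\partial_{o_i}:\ b\mapsto(\lambda\cdot\partial_{o_i}w)\,b+(\tau\,\partial_{o_i}Q)\,b+\partial_{o_i}b,\qquad\partial_\tau:\ b\mapsto Qb+\partial_\tau b. \tag{5}$$

The first terms raise the weight by at most $1$ and $2$, respectively. The remaining terms raise it by at most $\frac12$ and $\frac32$.

A channel is *free* if $w$ is. In that case $\bar Q(\lambda\cdot dw)=Q(\lambda)$ defines a quadratic form on $W(w)$. A channel $T'$ *covers* a free channel $T$ if $W(w)\subseteq W(w')$ and either $T'$ is not free or $\bar Q'$ restricts to $\bar Q$.

**Lemma 4.** *Let $T_0$ be free, and suppose $T_0f\in\sum_{j=1}^r\operatorname{im}T_j$ for every $f\in\mathfrak m^2$. If no $T_j$ with $j\ge1$ covers $T_0$, then $T_0$ has amplitude zero.*

*Proof.* Let $\mathcal J$ be the set of $j\ge1$ with $W(w^0)\subseteq W(w^j)$. For $j\in\mathcal J$, the channel $T_j$ is free and $\bar Q_j$ does not restrict to $\bar Q_0$.

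For $A\in\mathcal D[\partial_\tau]$, let $\rho_j(A)$ be the $\tau^0$ coefficient of the amplitude of $AT_j$, and put $\rho=(\rho_j)_{j\in\mathcal J}$. These maps are $\mathcal D$-linear for the action $\star$. Applying $A$ to the hypothesis, setting $\tau=0$ and using Lemma 3 gives

$$\rho(A)=0\ \Longrightarrow\ \rho_0(A)=0. \tag{6}$$

If $\mathcal J$ is empty, the operators $A=\partial_\tau^a$ finish the proof. Assume it is not.

*A degree bound.* The top forms of the tuples $\rho(A)$ span a submodule of $\bigoplus_{j\in\mathcal J}\mathbb F[\lambda^{(j)}]$ over the polynomial ring of symbols. The ambient module is finitely generated because each $w^j$ is free. By Hilbert's basis theorem, the top forms of finitely many $\rho(A_i)$ generate the submodule.

Subtracting top forms repeatedly, we can write any $\rho(A)$ as $\sum X_i\star\rho(A_i)$, with $X_i\in\mathcal D$ of order at most $\deg\rho(A)$. Apply Eq. 6 to $A-\sum X_iA_i$. This gives a constant $c$ such that

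$$\deg\rho_0(A)\le\deg\rho(A)+c\qquad\text{for all }A. \tag{7}$$

*Heat operators.* For $j\in\mathcal J$, extend $\bar Q_j$ to a quadratic form on all covectors. Let

$$A=\prod_{j\in\mathcal J}\big(\partial_\tau-\bar Q_j(\partial_{\mathbf o})\big),\qquad e=2|\mathcal J|,$$

with the factors in any fixed order. By Eq. 5, $A$ acts on amplitudes of channel $i$ as multiplication by the form

$$\pi_i=\prod_{j\in\mathcal J}\big(Q_i(\lambda)-\bar Q_j(\lambda\cdot dw^i)\big)$$

of degree $e$, plus an operator that raises the weight by at most $e-\frac12$. We have $\pi_j=0$ for $j\in\mathcal J$, while $\pi_0\ne0$.

It follows that $\deg\rho(\partial_\tau^aA^N)\le N(e-\frac12)+O(1)$ for fixed $a$ as $N\to\infty$. By Eq. 7, the same holds for $\rho_0$. The amplitude of $A^NT_0$ is

$$e^{-\tau Q_0}\sum_a\frac{\tau^a}{a!}\,\rho_0(\partial_\tau^aA^N),$$

so each fixed $\tau$-coefficient of it has degree at most $N(e-\frac12)+O(1)$.

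Now suppose the amplitude $b$ of $T_0$ is nonzero, and let $a$ attain its weight. The amplitude of $A^NT_0$ is $\pi_0^Nb$ plus terms of weight at most $\operatorname{wt}b+Ne-\frac12$. Its $\tau^a$ coefficient therefore has degree exactly $Ne+\deg b^{[a]}$. This is a contradiction for large $N$. □

### B.5 DISTINGUISHING THE TRUE FAMILIES

In this subsection and the next, every family of $\mathcal K$ is linked. By Lemma 2, each $\mathbf s_K^*$ is a submersion at $0$. In particular $T_K$ is free, and $f(\mathbf s_K^*)=0$ implies $f=0$.

**Lemma 5.** *If $K\ne K'$ are families, then $T_{K'}$ does not cover $T_K$.*

*Proof.* Suppose it does. Pick $v\in K\setminus K'$ and work at $\mathbf o=0$. Since $\mathbf s^*_{K'}$ is a submersion, covering gives a real vector $a$ supported in $K'$ with

$$(\mathbf e_v-a)\cdot d\mathbf s^*=0,\qquad\Sigma_{vv}=a^\top\Sigma a.$$

The formula for $d\mathbf z^*$ shows that $\lambda\cdot d\mathbf s^*=0$ holds exactly when $\lambda=Ly$ for some $y$ supported in $H$, and then $y=\Sigma\lambda$. So there is such a $y\ne0$ with

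$$Ly=\mathbf e_v-a,\qquad y_v+a\cdot y=0.$$

Consequently $2y_v=y^\top Ly>0$.

Take $\psi=s_v^2/2$ in Eq. 4, so that $\delta L=\mathbf e_v\mathbf e_v^\top$. Applying $\delta$ to $Ly=\mathbf e_v-a$ gives

$$L(\delta y+y_vy)=-(\delta a+y_va).$$

The right side is thus a linear relation among the differentials indexed by $K'$, so it vanishes. Hence $\delta a=-y_va$ and, as $L_{HH}$ is invertible, $\delta y=-y_vy$. Then

$$0=\delta(y_v+a\cdot y)=-y_v^2-2y_v\,(a\cdot y)=y_v^2,$$

which contradicts $y_v>0$. □

**Lemma 6.** *Let $K,K'$ be families, and let $u(\mathbf s_K)$ and $u'(\mathbf s_{K'})$ be scalar series vanishing at $0$. If $\langle u^r\rangle=\langle u'^r\rangle$ for all $r$, then $u=u'$.*

*Proof.* Let $\sigma(\mathbf o,\eta)$ and $\sigma'(\mathbf o,\eta)$ be the critical points in $\mathbf z$ of $E-\eta u$ and $E-\eta u'$, both with observed part $\mathbf o$. By Eq. 3, these two energies have equal free energies. Their $\tau^0$ terms give

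$$(E-\eta u)(\sigma)=(E-\eta u')(\sigma').$$

Apply a derivation from Eq. 4. The terms containing $\delta\sigma$ and $\delta\sigma'$ vanish by criticality, and the affine terms cancel. Thus

$$\frac{\psi(\sigma)}\eta-(\delta u)(\sigma_K)=\frac{\psi(\sigma')}\eta-(\delta u')(\sigma'_{K'}). \tag{8}$$

We claim that $\sigma_K=\sigma'_K$. Suppose not, and use the notation of App. B.4 in the variables $(\mathbf o,\eta)$. Let $U=W(\sigma_K)$ and $U'=W(\sigma'_{K'})$. Neither contains $d\eta$, by Lemma 2.

Choose $a\in\mathbb R^K$ so that $w=a\cdot\sigma_K$ differs from $w'=a\cdot\sigma'_K$. If $U\not\subseteq U'$, require also that $dw\notin U'$. Each requirement excludes only a proper subspace of $\mathbb R^K$.

The differential $dw$ is not a multiple of $dw'$. Otherwise, since $dw'(0)\ne0$, we would have $w=\varphi(w')$ for a series $\varphi$. Setting $\eta=0$, where $w=w'$, would make $\varphi$ the identity.

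Choose a vector field $X$ with $X\eta=1$ that annihilates $U$, and also annihilates $U'$ if $U\subseteq U'$. Put $\psi=f(a\cdot\mathbf s_K)$ in Eq. 8, with $f\in\mathfrak m^2$ arbitrary, and apply $X$:

$$-\eta^{-2}f(w)=[P_1,f]_{w'}+[P_2,\delta u']_{\sigma'_{K'}}.$$

Here $P_1$ and $P_2$ do not depend on $f$, and the last term is absent if $U\subseteq U'$. This contradicts Lemma 3 and proves the claim. By symmetry, $\sigma_{K'}=\sigma'_{K'}$ as well.

At $\eta=0$ we have $\partial_\eta(\sigma-\sigma')=\Sigma\gamma$, where $\gamma=(\nabla(u-u'))^*$. This vector vanishes on $K\cup K'$, which contains the support of $\gamma$. So $\gamma^\top\Sigma\gamma=0$, and (P) gives $\gamma_H=0$. Differentiating $u^*=u'^*$ in $\mathbf o$ then gives $\gamma_O=0$.

For $v\in K\setminus K'$ we obtain $(\partial_vu)(\mathbf s_K^*)=0$, hence $\partial_vu=0$. The same argument applies to $u'$. Thus $u-u'$ is a series in $\mathbf s_{K\cap K'}$ that vanishes at $\mathbf s^*$, so it is zero. □

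### B.6 PROOF OF THEOREM 1

By Prop. 2, the Taylor series of the two models satisfy $\mathcal F_{\hat E}=\mathcal F_E$. Steps 1–4 use nothing else about the data. By Lemma 1,

$$T_Kf\in\sum_{\hat K\in\hat{\mathcal K}}\operatorname{im}\hat T_{\hat K}\qquad(K\in\mathcal K,\ f\in\mathfrak m^2). \tag{9}$$

**Step 1: Matching the families.** We construct a size-preserving bijection $K\mapsto\hat K$ under which paired channels are free and have the same $W$ and $\bar Q$. Suppose this is done for all sizes above $k$. Then $\hat n_k\le n_k$, because $\hat{\mathcal K}\preceq\mathcal K$.

Let $|K|=k$. By Eq. 9 and Lemma 4, some $\hat T_{\hat K}$ covers $T_K$, which forces $|\hat K|\ge k$. By Lemma 5, $\hat K$ is not paired with any other true family. Hence $|\hat K|=k$, so its channel is free and has the same $W$ and $\bar Q$ as $T_K$. This gives an injection on families of size $k$, and it is onto because $\hat n_k\le n_k$.

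Once all sizes are matched, Lemma 5 shows that $\hat T_{\hat K}$ is the only competing channel that covers $T_K$.

**Step 2: Paired channels agree exactly.** Since $\mathbf s_K^*$ is a submersion and the spaces $W$ agree, $\hat{\mathbf s}^*_{\hat K}=\phi_K(\mathbf s_K^*)$ for a formal map $\phi_K$.

This map is invertible. Indeed, suppose $\mathbf J_{\phi_K}(0)^\top\lambda=0$. Equality of the forms $\bar Q$ gives $\lambda^\top\hat\Sigma(0)\lambda=0$, so $\lambda$ is supported in $O$. Then $\lambda\cdot d\hat{\mathbf s}^*_{\hat K}(0)=0$ gives $\lambda=0$.

Next we construct an operator

$$B=\partial_\tau-\sum_{a\ge0}\tau^aB_a\quad\text{with}\quad B\hat T_{\hat K}=0,$$

where $B_a\in\mathcal D$ has order at most $\frac32a+2$. Suppose that the terms with index below $a$ leave an amplitude $\tau^aP+O(\tau^{a+1})$ of weight at most $2$, as holds for $a=0$. Then $\deg P\le\frac32a+2$. By freeness, some $B_a$ of order at most $\deg P$ satisfies $B_a\star1=P$. Subtracting $\tau^aB_a$ removes the $\tau^a$ term and keeps the weight at most $2$.

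The operator $B$ raises all weights by at most $2$. It therefore maps channels to channels with the same $w$ and $Q$. Apply it to Eq. 9. The only covering channel disappears, so Lemma 4 gives $BT_K=0$.

An element of $\mathbb F[[\tau]]$ annihilated by $B$ is determined by its $\tau^0$ term. Both $T_K(f\circ\phi_K)$ and $\hat T_{\hat K}f$ are annihilated by $B$, and they have the same $\tau^0$ term. Hence

$$\langle f(\phi_K(\mathbf s_K))\rangle=\langle f(\mathbf s_{\hat K})\rangle_{\hat E}\qquad\text{for every }f. \tag{10}$$

**Step 3: Gluing.** For $i\in\hat K$, let $\Phi_i$ be the $i$-th component of $\phi_K(\mathbf s_K)$. By Eq. 10 and Lemma 6, it does not depend on the choice of $\hat K$. The same lemma gives $\Phi_i=s_i$ for $i\in O$, since both series have moments $s_i^r$. Each $\mathbf s_K$ can be recovered from $\Phi_{\hat K}$, so $\mathbf J_\Phi(0)$ is invertible.

Define the *types* $t(v)=\{K:v\in K\}$ and $\hat t(i)=\{K:i\in\hat K\}$. If $\partial_v\Phi_i\ne0$, then $\hat t(i)\subseteq t(v)$. Let $\pi$ be any permutation with $\prod_v\partial_v\Phi_{\pi(v)}\ne0$; one exists because $\det\mathbf J_\Phi\neq0$. Since

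$$\sum_v|t(v)|=\sum_K|K|=\sum_i|\hat t(i)|,$$

all the inclusions $\hat t(\pi(v))\subseteq t(v)$ are equalities. So $\pi(K)=\hat K$ for every $K$, and $\pi$ fixes $O$. Relabeling by $\pi$ proves (a).

After relabeling, $\Phi_v$ depends only on $\mathbf s_{\mathrm{cl}(v)}$. Every permutation contributing to $\det\mathbf J_\Phi$ preserves types, so the determinant factors over the classes of nodes of equal type. Each factor involves only one family. Therefore both

$$\ell=\log|\det\mathbf J_\Phi|\qquad\text{and}\qquad\Delta=\hat E\circ\Phi-E$$

have structure $\mathcal K$.

**Step 4: $\Delta=\ell=0$.** Let $\langle\cdot\rangle^\sim$ denote the normalized Laplace expansion for the measure $e^{\ell-(E+\Delta)/\tau}d\mathbf z$. By Eq. 10 and a change of variables,

$$\langle f\rangle^\sim=\langle f\rangle\qquad\text{for every }f\text{ with structure }\mathcal K. \tag{11}$$

Since $\Phi(\mathbf s^*)=\hat{\mathbf s}^*$, the energy $E+\Delta$ is also minimized at $\mathbf s^*$. Let $\tilde\Sigma$ be the inverse of its hidden Hessian, and put $M=\tilde\Sigma^{-1}-\Sigma^{-1}$.

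Comparing covariances at order $\tau$ in Eq. 11 shows that $\Sigma-\tilde\Sigma$ vanishes on pairs of nodes that share a family, including the diagonal. The matrix $M$ vanishes on all other pairs. Hence

$$0=\operatorname{tr}\big(M(\Sigma-\tilde\Sigma)\big)=\operatorname{tr}(M\Sigma M\tilde\Sigma),$$

and (P) gives $M=0$.

The first two $\tau$-coefficients of $\mathcal F_{\hat E}=\mathcal F_E$ give $\Delta^*=0$ and $\det\hat L_{HH}=\det L_{HH}$. The chain rule gives $\det\tilde\Sigma^{-1}=e^{2\ell^*}\det\hat L_{HH}$, so $\ell^*=0$. Thus $\Delta$ starts in degree three, and $\ell$ in degree one, in the variable $\mathbf z-\mathbf z^*$.

Substitute $\mathbf z=\mathbf z^*+\sqrt\tau\zeta$, and let subscripts denote homogeneous parts in $\zeta$:

$$G=\ell-\Delta/\tau=\sum_{r\ge1}\tau^{r/2}G^{(r)},\qquad G^{(r)}=\ell_r-\Delta_{r+2}.$$

Suppose $G^{(r)}$ is the first nonzero term. Eqs. 2 and 11 give

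$$0=\frac{\langle Ge^G\rangle}{\langle e^G\rangle}-\langle G\rangle=\tau^r\operatorname{Var}_{\zeta\sim N(0,\Sigma)}G^{(r)}+O(\tau^{r+1/2}).$$

Gaussian variance is positive definite on polynomials of bounded degree without constant term, so this contradicts (P). Hence every $G^{(r)}$ vanishes. Its two parts have different degrees, so $\ell=\Delta=0$.

**Conclusion.** If both models are analytic, each $\phi_K$ converges, because $\hat{\mathbf s}^*_{\hat K}$ is analytic and $\mathbf s_K^*$ is an analytic submersion. This proves (b).

If no hidden node is surrounded, then $\Phi_v=\Phi_v(z_v)$ for $v\in H$, and $\prod_v\Phi_v'(z_v)=\pm1$. Each factor is then constant, so $\Phi$ is linear. In the analytic case, the identity $\hat E\circ\Phi=E$ extends to $\mathbb R^n$. Undoing the translations of the two modes proves (c). □

### B.7 PROOF OF THEOREM 2

The implication from 1 to 2 was proved in App. B.6, where Steps 1–4 and the linearity of $\Phi$ hold for formal series.

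For the converse, it suffices to find infinitely many series with the same structure, free energy and second-order Taylor polynomial as $E$. Only finitely many of these can arise by permutation and scaling, because the diagonal of the Hessian fixes the scalings up to sign.

*A surrounded hidden node.* Let $v\in H$ and $v'\in\mathrm{cl}(v)\setminus\{v\}$. Compose $E$ with the shear $s_v\mapsto s_v+ts_{v'}^3$. This preserves the structure and the terms of degree at most two. It preserves the free energy because the shear is VP and fixes $\mathbf o$. It changes the coefficient of $s_vs_{v'}^3$ by $tL_{vv}(0)$, so different $t$ give different series.

*An unlinked family $K$.* By Menger's theorem, there is a set $S$ of size $r<|K|$ that meets every path from $K$ to $O$, and there are $r$ disjoint paths from $K$ to $S$. Let $Y$ be the set of nodes reachable from $K\setminus S$ without visiting $S$. Then $Y\subseteq H$, and every family meeting $Y$, including $K$, lies in $Y\cup S$.

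Let $\mathcal F^Y$ be the free energy of the sum of the terms $E_{K'}$ with $K'$ meeting $Y$, where $Y$ is treated as hidden and $y=\mathbf s_S$ as observed. By Fubini's theorem, a change of $E_K$ that preserves $\mathcal F^Y$ preserves $\mathcal F_E$.

For this smaller system, let $M$ be the $|K|\times r$ Jacobian of $\mathbf s_K^*$ at $0$. Let $\zeta$ be the Gaussian vector of Eq. 2 at $y=0$, and let $Q(\lambda)=\frac12\operatorname{Var}(\lambda\cdot\zeta_K)$. The proof of Lemma 2 shows that $M$ has rank $r$.

Give $y$ degree one and $\tau$ degree two. By Eq. 2, adding a form $f(\mathbf s_K)$ of degree $N\ge3$ changes $\mathcal F^Y$ by

$$\Lambda_Nf=\mathbb E\,f(My+\sqrt\tau\,\zeta_K)$$

plus terms of degree above $N$. The linear map $\Lambda_N$ depends only on the Hessian.

We show that $\Lambda_N$ maps onto the forms of degree $N$ in $(y,\tau)$. A functional annihilating its image corresponds to a polynomial $P$ with $P(M^\top\lambda,Q(\lambda))\equiv0$. Since $r<|K|$, there is a nonzero $\lambda_0\in\ker M^\top$. It is not supported in $S$, because the rows of $M$ indexed by $K\cap S$ are distinct unit vectors. So $Q(\lambda_0)>0$. Along each line $\lambda+t\lambda_0$, the first argument of $P$ is fixed and the second takes infinitely many values. As $M^\top$ is onto, $P=0$.

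The map $\Lambda_3$ has a nonzero kernel. Indeed, the substitution $\tau=t^2$ embeds its target in the cubic forms in $r+1\le|K|$ variables and misses $t^3$.

Start from any $f_3\in\ker\Lambda_3$. For $N=4,5,\dots$, use surjectivity to choose $f_N$ that cancels the change of $\mathcal F^Y$ in degree $N$. The series $E+\sum_{N\ge3}f_N(\mathbf s_K)$ has free energy $\mathcal F_E$, and different choices of $f_3$ give different series. □
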